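\documentclass[11pt]{scrartcl}

\usepackage[USenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,paralist,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\textup{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bbf}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\cC}{\mathcal{C}}
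\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ob}{\overline{\Omega}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Stabilizability of Diagonal Multi-Dimensional Hyperbolic Balance Laws for Every Coupling: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a system of transport equations with smooth velocities on a smooth bounded domain in $\R^d$ is stabilizable in $L^2$ for every coupling through the source term. The control acts on a given part of the inflow boundary, with zero data on the rest.
Stabilizability for each bounded linear coupling is equivalent to a weighted inequality with one weight common to all components. It implies global stabilization at any exponential rate for all globally Lipschitz sources, and global exact controllability if the whole inflow boundary is controlled.
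For nonvanishing velocities satisfying a generic bracket condition, and open uncontrolled parts, the criterion becomes geometric: the characteristics leave the domain in bounded time and no open set is self-supporting.
Two planar fields whose characteristics all leave a disc can violate this condition, and the failure persists under perturbation of the fields.
\end{abstract}

\section{Introduction}

For hyperbolic balance laws on an interval, boundary control is a mature subject, see the monographs \cite{BC16,Li10}. Weighted $L^2$ Lyapunov functions lead to simple feedback laws, but in general they tolerate only a limited amount of coupling through the source term \cite{BC11}. This limit belongs to the method. If the speeds do not vanish and all incoming components are controlled, a linear system is controllable whatever the coupling \cite{Rus78,Li10}, and backstepping provides stabilizing feedback laws \cite{CVKB13,HDVK16}.

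Herty and Thein \cite{HT22} carried the Lyapunov approach to several space dimensions. Starting from a linearized Hamilton--Jacobi equation, they studied diagonal systems, in which each component $w_i$ is transported by its own field $\ba_i$ and the components interact through a matrix $\bB$. Their weights have to solve transport equations and, at the same time, to dominate the coupling. Lyapunov methods have since been developed for symmetric systems \cite{HT23}, relaxation systems \cite{YY24} and quasilinear systems \cite{Yan26}. Couplings of arbitrary size have been treated under structural assumptions. Belhadjoudja extended backstepping to one equation with non-trapping characteristics \cite{Bel26a} and to systems with collinear velocities \cite{Bel26b}, which reduce to families of one-dimensional problems. Carleman estimates give observability and controllability once a suitable weight function is available, see \cite{KY07,CFY25} for transport equations and \cite{FTY21,LLWY26} for systems. All these conditions are sufficient ones. They leave open which velocity fields allow stabilization for every coupling, as nonvanishing speeds do in one dimension.

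In this work we answer this question for the systems and boundary conditions of \cite{HT22}. Theorem \ref{thm:main} gives a necessary and sufficient condition for arbitrary smooth velocities. It shows that the mere stabilizability of each linear system, with no uniformity in the coupling, already forces global stabilizability at any rate for all globally Lipschitz sources. Theorem \ref{thm:geo} turns the condition into a geometric one for generic nonvanishing velocities. When the whole inflow boundary is controlled, there are exactly two obstructions. The first is familiar from the wave equation \cite{BLR92}: characteristics may stay in the domain for arbitrarily long times. The second is an open set $O$, compactly contained in the domain, such that every point of $\partial O$ lies on a characteristic arc with both ends in $O$. In the plane it amounts to finitely many characteristic arcs, each of which rests with both ends on others.

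The proofs use several known ideas. Producing a weight by convex separation goes back to the factorization theory of Maurey and Rubio de Francia \cite{GR85}. Unobservable adjoint modes are the classical obstruction of Fattorini \cite{Fat66}, and the passage from a weighted inequality to a control follows the duality method of \cite{FI96}. The smoothing effect of averages along bracket generating flows is known in a much stronger form \cite{CNSW99}, and we prove the version we need. The hull used in Section \ref{sec:prf2} is analogous to the lamination hull in the calculus of variations \cite{KMS03}. The results are stated in Section \ref{sec:defthm} and proved in Sections \ref{sec:prf} and \ref{sec:prf2}. Section \ref{sec:app} contains examples.

\section{Stabilization of Diagonal Systems with Arbitrary Coupling}\label{sec:defthm}

Let $\Omega\subset\R^d$ be a bounded domain with smooth boundary and outer normal $\bn$. Let $\ba_1,\dots,\ba_n$ be smooth vector fields on $\Ob$, extended to $\R^d$ with compact support. As in \cite{HT22}, the inflow boundary $\Gamma_i^-:=\{\bx\in\partial\Omega\,|\,\ba_i\cdot\bn<0\}$ is the disjoint union of a controlled part $\cC_i$ and an uncontrolled part $\cZ_i$, both Borel sets. We speak of \emph{full actuation} if all $\cZ_i$ are empty. The initial boundary value problem for $\bw=(w_1,\dots,w_n)^T$ reads
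\begin{align}\label{eq:ibvp}
\begin{dcases}
\partial_t w_i+\ba_i(\bx)\cdot\nabla w_i+F_i(\bx,\bw)=0 &\text{in }(0,\infty)\times\Omega,\\
\bw(0,\cdot)=\bw_0 &\text{in }\Omega,\\
w_i=u_i\ \text{ on }\cC_i,\quad w_i=0\ \text{ on }\cZ_i &\text{for }t>0.
\end{dcases}
\end{align}
We call $\bF$ an \emph{$L$-Lipschitz source} if it is measurable in $\bx$, is $L$-Lipschitz in $\bw\in\R^n$, and vanishes at $\bw=0$. The linear case is $\bF=\bB(\bx)\bw$ with $\bB\in L^\infty(\Omega)^{n\times n}$. The norm and scalar product of $L^2(\Omega)$ and $L^2(\Omega)^n$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and we abbreviate
\begin{gather*}
X_i:=\ba_i\cdot\nabla,\qquad X\bv:=(X_1v_1,\dots,X_nv_n)^T,\qquad \delta:=\max_i\|\nabla\cdot\ba_i\|_{L^\infty(\Omega)},\\
\dd\sigma_i:=|\ba_i\cdot\bn|\dd S,\qquad \cU:=\prod_{i=1}^nL^2(\cC_i,\sigma_i),\qquad
\|\bv\|_\partial^2:=\sum_{i=1}^n\int_{\partial\Omega\setminus\cZ_i}v_i^2\dd\sigma_i .
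\end{gather*}

Solutions are understood in the usual $L^2$ sense. Let $w,f$ with values in $L^2(\Omega)$ and $g$ with values in $L^2(\partial\Omega,\sigma_i)$ be square integrable on bounded time intervals. Then $w$ solves $\partial_tw+X_iw=f$ with trace $g$ if
\begin{align}\label{eq:weak}
\int\!\!\int_\Omega w\,\big(\partial_tv+\nabla\cdot(\ba_iv)\big)+fv\dd\bx\dd t=\int\!\!\int_{\partial\Omega}g\,v\;\ba_i\cdot\bn\dd S\dd t
\end{align}
for all Lipschitz functions $v(t,\bx)$ with compact support in the interior of the time interval. We use the following classical facts, which follow by integration along characteristics, see \cite{Bar70,BP87}. A solution is continuous in time with values in $L^2(\Omega)$ and satisfies
\begin{align}\label{eq:energy}
\frac{\textup{d}}{\textup{d}t}\|w\|^2+\int_{\partial\Omega}g^2\,\ba_i\cdot\bn\dd S=\int_\Omega(\nabla\cdot\ba_i)\,w^2+2fw\dd\bx .
\end{align}
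For given $f$, initial value and trace on $\Gamma_i^-$ there is exactly one solution. By Picard iteration, \eqref{eq:ibvp} has a unique solution for all $\bw_0\in L^2(\Omega)^n$ and $\bu\in L^2_{loc}([0,\infty);\cU)$.

We call the system \emph{stabilizable} if for every $\bw_0\in L^2(\Omega)^n$ there is a control with
\begin{align}\label{eq:stab}
\int_0^\infty\|\bw(t)\|^2+\|\bu(t)\|_\cU^2\dd t<\infty .
\end{align}
This is a weak requirement, since no feedback structure, rate or bound on the cost is prescribed. The first main result holds without further assumptions on the velocities.

\begin{thm}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item For every $\bB\in L^\infty(\Omega)^{n\times n}$ the system \eqref{eq:ibvp} with $\bF=\bB\bw$ is stabilizable.
\item For every $M>0$ there are $\mu\in L^\infty(\Omega)$ and $C>0$ such that
\begin{align}\label{eq:weight}
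M^2\int_\Omega v^2e^{\mu}\dd\bx\le\int_\Omega(\ba_i\cdot\nabla v)^2e^{\mu}\dd\bx+C\int_{\partial\Omega\setminus\cZ_i}v^2\dd\sigma_i
\end{align}
for all $i=1,\dots,n$ and all Lipschitz functions $v$ on $\Ob$.
\item For all $L,\lambda>0$ there are $T,C>0$ with the following property. For every $L$-Lipschitz source there is a map $\mathcal K:L^2(\Omega)^n\to L^2(0,T;\cU)$ with $\|\mathcal K(\bv)\|_{L^2(0,T;\cU)}\le C\|\bv\|$, linear if the source is linear, such that the sampled state feedback
\[
\bu(mT+\cdot)=\mathcal K(\bw(mT))\ \text{ on }(0,T),\qquad m=0,1,2,\dots,
\]
yields $\|\bw(t)\|\le Ce^{-\lambda t}\|\bw_0\|$ for all $t\ge0$ and all $\bw_0\in L^2(\Omega)^n$.
\end{enumerate}
Under full actuation they are also equivalent to
\begin{enumerate}[(a)]
\setcounter{enumi}{3}
\item For every $L>0$ there is $T>0$ such that, for every $L$-Lipschitz source, any $\bw_0\in L^2(\Omega)^n$ can be steered to any $\bw_1\in L^2(\Omega)^n$ in time $T$.
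\end{enumerate}
\end{thm}

The essential point in (b) is that $\mu$ does not depend on $i$. To describe geometrically when such a weight exists, assume that each $\cZ_i$ is open in $\partial\Omega$. Let $\Phi_i^s$ be the flow of $\ba_i$. For $\bx\in\Omega$ let $(-\tau_i^-(\bx),\tau_i^+(\bx))$ be the largest interval around $0$ on which $\Phi_i^s(\bx)\in\Omega$. The exit times $\tau_i^\pm$ are lower semicontinuous. The forward and backward \emph{half-characteristics} from $\bx$ are
\[
\gamma_i^\pm(\bx):=\{\Phi_i^{\pm s}(\bx)\,|\,0\le s<\tau_i^\pm(\bx)\}.
\]
Let $\Omega_i^0$ be the set of $\bx\in\Omega$ for which $\gamma_i^-(\bx)$ reaches the boundary in finite time at a point of $\cZ_i$. It is open, since $\ba_i$ is transversal to $\cZ_i$. The \emph{hull} of an open set $O\subset\Omega$ is
\[
\cH(O):=\bigcup_{i=1}^n\Big\{\bx\in\Omega\,\Big|\,\gamma_i^+(\bx)\text{ meets }O,\text{ and in addition }\gamma_i^-(\bx)\text{ meets }O\text{ or }\bx\in\Omega_i^0\Big\}.
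\]
It is open and contains $O$. The map $\cH$ is monotone and commutes with increasing unions.

\begin{defn}
A nonempty open set $O\subset\Omega$ is \emph{self-supporting} if its closure in $\R^d$ satisfies $\overline O\subset\cH(O)$.
\end{defn}

The geometric condition is
\begin{align}\label{eq:G}
\text{all $\tau_i^\pm$ are bounded on $\Omega$, and there is no self-supporting set.}\tag{G}
\end{align}
We prove that it is sufficient under the assumption that at every point of $\Ob$
\begin{align}\label{eq:bracket}
\ba_i\ne\mathbf0\ \text{ for all }i,\qquad \ba_i,\ \ba_j\text{ and their iterated Lie brackets span }\R^d\ \text{ for all }i\ne j.
\end{align}
The first part of \eqref{eq:bracket} is also assumed in \cite{HT22}. Among such fields, the second part is automatic for $d=1$ and holds on an open and dense set for $d\ge2$, see \cite{Lob72}.

\begin{thm}\label{thm:geo}
Let each $\cZ_i$ be open in $\partial\Omega$.
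\begin{enumerate}[(i)]
\item If the linear system is stabilizable for every $\bB\in C^\infty(\Ob)^{n\times n}$, then \eqref{eq:G} holds. If there is a self-supporting set, there are smooth $\bB$ and $\bv\not\equiv0$ such that
\[
\langle\bw(t),\bv\rangle=e^t\langle\bw_0,\bv\rangle\quad\text{for every control.}
\]
\item If \eqref{eq:bracket} and \eqref{eq:G} hold, then so do the statements (a)--(c) of Theorem \ref{thm:main}, and (d) under full actuation.
\end{enumerate}
Hence under \eqref{eq:bracket} the condition \eqref{eq:G} is necessary and sufficient for stabilizability for all smooth couplings, and equally for all bounded couplings.
\end{thm}

The proofs occupy the next two sections. Corollary \ref{cor:plane} gives the planar form of \eqref{eq:G}, and Section \ref{sec:annulus} shows that the bracket condition cannot be omitted in (ii).

\section{Proof of Theorem \ref{thm:main}}\label{sec:prf}

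Clearly (c) implies (a), and so does (d), by steering to zero and then applying $\bu=0$. We first show that (a) implies (b), and then construct the controls from (b).

An \emph{$M$-sequence} is a sequence of Lipschitz maps $\bv^k:\Ob\to[0,\infty)^n$ such that
\begin{align}\label{eq:Mseq}
\|\bv^k\|=1,\qquad |X\bv^k|\le M|\bv^k|+e_k\ \text{ a.e.},\qquad \|e_k\|+\|\bv^k\|_\partial\to0
\end{align}
for some functions $e_k\ge0$. If there is no such sequence we obtain a weight, and if there is one we obtain a coupling that violates (a).

\subsection{Constructing the Weight}

\begin{lem}\label{lem:weight}
If there is no $M$-sequence, then \eqref{eq:weight} holds for this $M$ with suitable $\mu$ and $C$.
\end{lem}

\begin{proof}
Let $\mathcal Q$ be the set of pairs $(h,b)\in L^1(\Omega)\times\R$ such that
\[
h\ge|X\bv|^2-M^2|\bv|^2\ \text{ a.e.},\qquad b\ge\|\bv\|_\partial^2
\]
for some Lipschitz $\bv$ with $\|\bv\|=1$. This set is convex. Indeed, given $\bv,\tilde\bv$ and $0\le\theta\le1$, the functions $z_i:=(\theta v_i^2+(1-\theta)\tilde v_i^2)^{1/2}$ are Lipschitz, and the Cauchy--Schwarz inequality gives
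\[
(X_iz_i)^2\le\theta(X_iv_i)^2+(1-\theta)(X_i\tilde v_i)^2\quad\text{a.e.}
\]
If $(h_k,b_k)\in\mathcal Q$ tended to zero, the componentwise absolute values of the corresponding $\bv^k$ would form an $M$-sequence with $e_k=|h_k|^{1/2}$. Thus $0\notin\overline{\mathcal Q}$. By the Hahn--Banach theorem there are $\rho\in L^\infty(\Omega)$ and $C\in\R$ with $\int_\Omega\rho h\dd\bx+Cb\ge M^2$ on $\mathcal Q$. Since $h$ and $b$ may be increased freely, $\rho\ge0$ and $C\ge0$. By homogeneity,
\[
M^2\int_\Omega(1+\rho)|\bv|^2\dd\bx\le\int_\Omega\rho|X\bv|^2\dd\bx+C\|\bv\|_\partial^2
\]
for all Lipschitz $\bv$. Put $\mu:=\log(1+\rho)$ and take $\bv$ with a single nonzero component.
\end{proof}

\subsection{Constructing the Coupling}

Each member of an $M$-sequence is an approximate mode for its own coupling. The next lemma produces one coupling that serves for a whole sequence.

\begin{lem}\label{lem:one}
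If there is an $M$-sequence, then there are $\bG\in L^\infty(\Omega)^{n\times n}$ and Lipschitz maps $\bv^k$ with $\|\bv^k\|=1$ and $\|X\bv^k-\bG\bv^k\|+\|\bv^k\|_\partial\to0$.
\end{lem}

\begin{proof}
Take an $M$-sequence. Along a subsequence, $(\bv^k,X\bv^k)\rightharpoonup(\bv,\bh)$ weakly in $L^2$.

Suppose first that $\bv\ne0$. By Mazur's lemma, convex combinations $\tilde\bv^k$ of $\bv^k,\bv^{k+1},\dots$ satisfy $(\tilde\bv^k,X\tilde\bv^k)\to(\bv,\bh)$ strongly, and $\|\tilde\bv^k\|_\partial\to0$. As the components are nonnegative, we have $|X\bv^k|\le M\sum_jv_j^k+e_k$, and this inequality passes to convex combinations. Hence $|\bh|\le M\sqrt n\,|\bv|$. Put $\bG:=\bh\bv^T/|\bv|^2$ where $\bv\ne0$, and $\bG:=0$ elsewhere. Then $\bh=\bG\bv$, and the sequence $\tilde\bv^k/\|\tilde\bv^k\|$ has the required properties.

Suppose now that $\bv=0$. By nonnegativity, $\varepsilon_k:=\|\bv^k\|_{L^1}\to0$. The sets $E_k:=\{|\bv^k|>\varepsilon_k^{1/2}\}$ satisfy
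\[
|E_k|\le\varepsilon_k^{1/2},\qquad\int_{\Omega\setminus E_k}|\bv^k|^2\dd\bx\le\varepsilon_k^{3/2}.
\]
We pass to a subsequence with $\int_{E_l}|\bv^k|^2\dd\bx\le2^{-l}$ whenever $l>k$. The sets $E_k':=E_k\setminus\bigcup_{l>k}E_l$ are disjoint, and $\|\bv^k\|_{L^2(\Omega\setminus E_k')}\to0$. Let $\bh^k(\bx)$ be the projection of $X\bv^k(\bx)$ onto the ball of radius $M|\bv^k(\bx)|$. Put $\bG_k:=\bh^k(\bv^k)^T/|\bv^k|^2$ where $\bv^k\neq0$, and $\bG_k:=0$ elsewhere. Then $|\bG_k|\le M$ and $|X\bv^k-\bG_k\bv^k|\le e_k$. For $\bG:=\sum_k\one_{E_k'}\bG_k$ we obtain
\[
\|X\bv^k-\bG\bv^k\|\le\|e_k\|+2M\|\bv^k\|_{L^2(\Omega\setminus E_k')}\to0.\qedhere
\]
\end{proof}

To any bounded $\bG$ we associate the coupling
\begin{align}\label{eq:B}
\bB:=\bG^T+\textup{diag}(\nabla\cdot\ba_1,\dots,\nabla\cdot\ba_n)-\mathbf{Id}.
\end{align}
By \eqref{eq:weak}, a solution of the corresponding system with trace $\bg$ satisfies
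\begin{align}\label{eq:pair}
\frac{\textup{d}}{\textup{d}t}\langle\bw,\bv\rangle=\langle\bw,\bv\rangle+\langle\bw,X\bv-\bG\bv\rangle-\sum_{i=1}^n\int_{\partial\Omega\setminus\cZ_i}g_iv_i\;\ba_i\cdot\bn\dd S
\end{align}
for every Lipschitz $\bv=\bv(\bx)$. If \eqref{eq:stab} holds, then \eqref{eq:energy} shows that $\|\bw(t)\|$ is bounded and that $\bg$ is square integrable on $(0,\infty)$. We multiply \eqref{eq:pair} by $e^{-t}$ and integrate. With $\|\cdot\|_{L^2}$ denoting norms in time and space, this gives
\begin{align}\label{eq:cost}
|\langle\bw_0,\bv\rangle|\le\|\bw\|_{L^2}\|X\bv-\bG\bv\|+\|\bg\|_{L^2}\|\bv\|_\partial .
\end{align}
Now assume (a), and suppose that an $M$-sequence exists. Take $\bG$ and $\bv^k$ from Lemma \ref{lem:one} and put $c_k:=\|X\bv^k-\bG\bv^k\|+\|\bv^k\|_\partial+1/k$. By \eqref{eq:cost}, the sequence $\langle\bw_0,\bv^k/c_k\rangle$ is bounded for every $\bw_0$, while $\|\bv^k/c_k\|\to\infty$. This contradicts the uniform boundedness principle. So there is no $M$-sequence for any $M$, and Lemma \ref{lem:weight} gives (b).

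\subsection{Constructing the Control}

Assume (b). Fix $L>0$ and a number $\kappa>\omega:=L+\delta$. Let $\mu$ and $C_0$ be the weight and the constant in \eqref{eq:weight} for $M=2L+\kappa+\delta$, and put
\[
\|\bbf\|_*^2:=\int_\R\int_\Omega|\bbf|^2e^{2\kappa|t|-\mu}\dd\bx\dd t .
\]
In the next two lemmas, $C$ denotes constants that depend only on $L$, $\kappa$, the domain, the velocities and the sets $\cZ_i$.

\begin{lem}\label{lem:inverse}
There is a linear map $\mathcal R$ such that, whenever $\|\bbf\|_*<\infty$, the function $\bz=\mathcal R\bbf$ solves $\partial_t\bz+X\bz=\bbf$ on $\R\times\Omega$, its trace $\bg$ satisfies $g_i=0$ on $\cZ_i$, and
\[
\|\bz\|_*\le\frac1{2L}\|\bbf\|_*,\qquad\|e^{\kappa|t|}\bg\|_{L^2}+\sup_{t\in\R}e^{\kappa|t|}\|\bz(t)\|\le C\|\bbf\|_* .
\]
\end{lem}

\begin{proof}
Fix $i$ and a Lipschitz function $v$ with compact support in $\R\times\Ob$. Put $y:=e^{-\kappa|t|}v$ and $Y(\bx):=\|y(\cdot,\bx)\|_{L^2(\R)}$. The function $Y$ is Lipschitz, and
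\[
Y\,X_iY=\int_\R y\,X_iy\dd t=\int_\R y\,(\partial_t+X_i)y\dd t\quad\text{a.e.}
\]
With $\mathcal Lv:=\partial_tv+\nabla\cdot(\ba_iv)$ it follows that
\[
|X_iY|\le\|(\partial_t+X_i)y\|_{L^2(\R)}\le\|e^{-\kappa|t|}\mathcal Lv\|_{L^2(\R)}+(\kappa+\delta)Y\quad\text{a.e.}
\]
We apply \eqref{eq:weight} to $Y$ and use the triangle inequality. The result is
\[
2L\,\|e^{\mu/2}Y\|\le\|\Lambda v\|_{L^2},\qquad\Lambda v:=\Big(e^{-\kappa|t|+\mu/2}\mathcal Lv,\ \sqrt{C_0}\,e^{-\kappa|t|}v|_{\partial\Omega\setminus\cZ_i}\Big),
\]
where $\Lambda v$ is an element of $L^2(\R\times\Omega)\times L^2(\R\times(\partial\Omega\setminus\cZ_i),\textup{d}t\dd\sigma_i)$. Therefore $\Lambda v\mapsto-\iint f_iv\dd\bx\dd t$ is a well defined functional of norm at most $\|f_i\|_*/(2L)$. Let $(p,q)$ be its Riesz representative in the closure of the range of $\Lambda$, and set
\[
z_i:=e^{-\kappa|t|+\mu/2}p,\qquad g_i:=-\sqrt{C_0}\,e^{-\kappa|t|}\,\textup{sign}(\ba_i\cdot\bn)\,q\ \text{ off }\cZ_i,\qquad g_i:=0\ \text{ on }\cZ_i .
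\]
Then \eqref{eq:weak} holds, together with the bounds on $\|\bz\|_*$ and $\bg$. For the bound on $\|\bz(t)\|$, integrate \eqref{eq:energy} from $s$ to $t$ and average over $s\in(t-1,t)$.
\end{proof}

We now allow $L$-Lipschitz sources to depend measurably on time. A \emph{trajectory} is a solution of $\partial_t\bw+X\bw+\bF(\bw)=0$ whose $i$-th trace vanishes on $\cZ_i$ for each $i$. It solves \eqref{eq:ibvp} with its traces on the sets $\cC_i$ as the control.

\begin{lem}\label{lem:glue}
Let $S\ge1$, let $\bF$ be an $L$-Lipschitz source on $[-S,S]$, and let $\bxi,\bet\in L^2(\Omega)^n$. Assume full actuation or $\bet=0$. Then there is a trajectory $\bw$ on $[-S,S]$ with trace $\bg$ such that
\begin{align*}
\|\bw(-S)-\bxi\|+\|\bw(S)-\bet\|&\le Ce^{-(\kappa-\omega)S}(\|\bxi\|+\|\bet\|),\\
\sup_{|t|\le S}\|\bw(t)\|+\|\bg\|_{L^2}&\le Ce^{\omega S}(\|\bxi\|+\|\bet\|).
\end{align*}
\end{lem}

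\begin{proof}
Let $\by^-$ solve the equation on $[-S,1]$ with $\by^-(-S)=\bxi$ and zero inflow data. Let $\by^+$ solve it backward in time on $[-1,S]$ with $\by^+(S)=\bet$ and zero outflow data. Both are trajectories, since $\by^+=0$ if $\bet=0$. By \eqref{eq:energy} and Gronwall's lemma, their norms and the $L^2$ norms of their traces are at most $Ce^{\omega S}(\|\bxi\|+\|\bet\|)$.

Take a smooth $\chi:\R\to[0,1]$ with $\chi=1$ for $t\le-1$ and $\chi=0$ for $t\ge1$, and put $\by:=\chi\by^-+(1-\chi)\by^+$. The residual
\[
\br:=\partial_t\by+X\by+\bF(\by)=\chi'(\by^--\by^+)+\bF(\by)-\chi\bF(\by^-)-(1-\chi)\bF(\by^+)
\]
vanishes for $|t|>1$. Extending it by zero, we have $\|\br\|_*\le Ce^{\omega S}(\|\bxi\|+\|\bet\|)$. Since all components carry the same weight, the map
\[
\bz\mapsto-\mathcal R\Big(\br+\one_{[-S,S]}\big(\bF(\by+\bz)-\bF(\by)\big)\Big)
\]
is a contraction with factor $1/2$ for $\|\cdot\|_*$. Its fixed point satisfies $\|\bz\|_*\le\|\br\|_*/L$, so the argument of $\mathcal R$ has norm at most $2\|\br\|_*$. The function $\bw:=\by+\bz$ is a trajectory, and both estimates follow from Lemma \ref{lem:inverse}.
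\end{proof}

It remains to remove the errors at the end points. Choose $S$ with $\varepsilon:=Ce^{-(\kappa-\omega)S}\le1/2$. Let $\bw^0:=0$. Given a trajectory $\bw^m$ for the source $\bF$, we apply Lemma \ref{lem:glue} to the $L$-Lipschitz source $\bF(\bw^m+\cdot)-\bF(\bw^m)$ and the data
\[
\bxi^m:=\bw_0-\bw^m(-S),\qquad
\bet^m:=\begin{cases}0&\text{for (c)},\\ \bw_1-\bw^m(S)&\text{for (d)}.\end{cases}
\]
Adding the result to $\bw^m$ gives a trajectory $\bw^{m+1}$ for $\bF$, and
\[
\|\bxi^{m+1}\|+\|\bet^{m+1}\|\le\varepsilon(\|\bxi^m\|+\|\bet^m\|).
\]
Thus the $\bw^m$ and their traces converge geometrically. The limit is a trajectory $\bw$ with $\bw(-S)=\bw_0$. In the second case also $\bw(S)=\bw_1$, which proves (d) with $T=2S$.

In the first case $\|\bw(S)\|\le\sum_{m\ge0}\varepsilon^{m+1}\|\bw_0\|\le2\varepsilon\|\bw_0\|$, while the trajectory and its trace are bounded by $2Ce^{\omega S}\|\bw_0\|$. We take $\kappa=\omega+2\lambda+1$ and $S$ so large that also $2\varepsilon\le e^{-2\lambda S}$. Let $T:=2S$ and let $\mathcal K(\bw_0)$ be the control of $\bw$, shifted to $(0,T)$. The closed loop then satisfies $\|\bw(mT)\|\le e^{-\lambda mT}\|\bw_0\|$, and the bound between the sampling times gives (c). For a linear source every step is linear. This completes the proof of Theorem \ref{thm:main}.\qed

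\begin{rem}
Under full actuation, (b) is unchanged if each $\ba_i$ is multiplied by its own nowhere vanishing smooth function on $\Ob$. Stabilizability for every coupling therefore depends only on the characteristic curves, and neither on their speeds nor on their orientations.
\end{rem}

\section{Proof of Theorem \ref{thm:geo}}\label{sec:prf2}

\subsection{Necessity of the Geometric Condition}\label{sec:nec}

Consider first $\bB=-\delta\,\mathbf{Id}$. For $t<\tau_i^+(\bx)$ we have $w_i(t,\Phi_i^t(\bx))=e^{\delta t}w_{0,i}(\bx)$ whatever the control, and the Jacobian of $\Phi_i^t$ at $\bx$ is at least $e^{-\delta t}$. Hence
\[
\int_0^\infty\|\bw(t)\|^2\dd t\ge\int_\Omega\tau_i^+\,w_{0,i}^2\dd\bx .
\]
If the system is stabilizable, the right-hand side is finite for all $\bw_0$, and so $\tau_i^+\in L^\infty(\Omega)$. By lower semicontinuity $\tau_i^+$ is bounded everywhere. This bounds the duration of every characteristic arc in $\Omega$, and hence also $\tau_i^-$.

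Now let $O$ be self-supporting and let $\bx\in\overline O$. Since $\bx\in\cH(O)$, there are an index $i$ and times $s_\pm>0$ such that the arc from $\mathbf p:=\Phi_i^{-s_-}(\bx)$ to $\mathbf q:=\Phi_i^{s_+}(\bx)$ has $\mathbf q\in O$ and is of one of two kinds. Either it lies in $\Omega$ and $\mathbf p\in O$, or $\mathbf p\notin\Ob$ and the arc meets $\partial\Omega$ in a single point, which belongs to $\cZ_i$. Take a smooth $\zeta\ge0$ with $\zeta(\mathbf q)>0$ and set
\[
v^{\bx}:=\int_0^{s_-+s_+}\zeta\circ\Phi_i^s\dd s,\qquad\text{so that}\qquad X_iv^{\bx}=\zeta\circ\Phi_i^{s_-+s_+}-\zeta .
\]
Then $v^{\bx}(\bx)>0$. If $\zeta$ is supported close enough to $\mathbf q$, then $v^{\bx}$ is supported near the arc and vanishes near $\partial\Omega\setminus\cZ_i$, and the restriction of $X_iv^{\bx}$ to $\Ob$ has compact support in $O$.

Finitely many of the sets $\{v^{\bx}>0\}$ cover $\overline O$. Let $v_i$ be the sum of the selected functions with index $i$. On $\Ob$ we obtain a smooth $\bv$ with nonnegative components and
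\begin{align}\label{eq:mode}
|\bv|>0\ \text{ on }\overline O,\qquad X\bv\in C_c^\infty(O)^n,\qquad v_i=0\ \text{ near }\partial\Omega\setminus\cZ_i .
\end{align}
The matrix $\bG:=(X\bv)\bv^T/|\bv|^2$, extended by zero outside $O$, is smooth, and $X\bv=\bG\bv$. For the coupling \eqref{eq:B}, the identity \eqref{eq:pair} becomes $\frac{\textup{d}}{\textup{d}t}\langle\bw,\bv\rangle=\langle\bw,\bv\rangle$. This proves (i).

\subsection{Estimating Integrals over Broken Characteristics}

From now on we assume \eqref{eq:bracket} and $\tau_i^\pm\le T_0$. A \emph{word} is a tuple $I=(i_1,\dots,i_d)$ of indices in which neighboring entries differ. For $\bx\in\Ob$ and $\bs\in\R^d$, the corresponding broken characteristic has the vertices
\[
\Psi_m(\bx,s_1,\dots,s_m):=\Phi_{i_m}^{s_m}\circ\dots\circ\Phi_{i_1}^{s_1}(\bx),\qquad m=1,\dots,d.
\]
Let $J(\bx,\bs):=\det\partial_{\bs}\Psi_d(\bx,\bs)$, and let $S_I(\bx)$ be the set of $\bs\in[-T_0,T_0]^d$ for which all vertices lie in $\Ob$.

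\begin{lem}\label{lem:rank}
For every word $I$ and every $\bx\in\Ob$ we have $J(\bx,\bs)\ne0$ for almost all $\bs\in S_I(\bx)$.
\end{lem}

\begin{proof}
Condition \eqref{eq:bracket} holds in an open neighborhood $\Omega'$ of $\Ob$. We show by induction that $\Psi_m(\bx,\cdot)$ is an immersion at almost every point of the open set where the first $m$ vertices lie in $\Omega'$. For $m=1$ this holds because $\ba_{i_1}\neq\mathbf 0$.

Let $m<d$, and let $\Psi_m$ be an immersion at $(s_1,\dots,s_m)$. Its local image is an $m$-dimensional submanifold $N\subset\Omega'$, to which $\ba_{i_m}=\partial_{s_m}\Psi_m$ is tangent. The map $\Psi_{m+1}$ is an immersion at $(s_1,\dots,s_m,s_{m+1})$ for every $s_{m+1}$, unless $\ba_{i_{m+1}}$ is tangent to $N$ at the $m$-th vertex. So it suffices to exclude that $\ba_{i_{m+1}}$ is tangent to $N$ on a set $E\subset N$ of positive $m$-dimensional measure.

If two smooth fields are tangent to $N$ almost everywhere on $E$, then so is their bracket. Indeed, in coordinates that flatten $N$, their normal components vanish almost everywhere on $E$, and hence so do the tangential derivatives of these components. It would follow that all iterated brackets of $\ba_{i_m}$ and $\ba_{i_{m+1}}$ are tangent to $N$ at some point. This contradicts \eqref{eq:bracket}.
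\end{proof}

Fix $K>0$. For a Borel map $\bbf$ on $\Omega$ with nonnegative components we define, at every point,
\begin{gather*}
P_i^\pm\bbf(\bx):=K\int_0^{\tau_i^\pm(\bx)}\sum_{j\ne i}f_j(\Phi_i^{\pm s}(\bx))\dd s,\qquad(\cT\bbf)_i:=P_i^+\bbf+P_i^-\bbf,\\
(\cN\bbf)_i:=\begin{cases}P_i^+\bbf&\text{on }\Omega_i^0,\\ \min\{P_i^+\bbf,P_i^-\bbf\}&\text{on }\Omega\setminus\Omega_i^0.\end{cases}
\end{gather*}
Inequalities between vectors are meant componentwise. The operators $P_i^\pm$ and $\cT$ are bounded on $L^2$, both $\cT$ and $\cN$ are monotone, and $\cN\bbf\le\cT\bbf$.

\begin{lem}\label{lem:smooth}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that all Borel maps $\bbf\ge0$ satisfy
\begin{align}\label{eq:smooth}
\|\cT^d\bbf\|\le\varepsilon\|\bbf\|+C_\varepsilon\|\bbf\|_{L^1},\qquad
\sup_\Omega|\cT^d\bbf|\le\varepsilon\sup_\Omega|\bbf|+C_\varepsilon\|\bbf\|_{L^1}.
\end{align}
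Moreover, the components of $\cN^d\bbf$ are lower semicontinuous, and they do not change at any point when $\bbf$ is changed on a null set.
\end{lem}

\begin{proof}
Extend $\bbf$ by zero. Since $P_i^\pm\bbf$ involves only the components $j\ne i$,
\[
|\cT^d\bbf(\bx)|\le C\sum_I\int_{S_I(\bx)}|\bbf|(\Psi_d(\bx,\bs))\dd\bs .
\]
Fix a word, and let $\vartheta(\alpha)$ be the supremum over $\bx\in\Ob$ of the measure of $\{\bs\in S_I(\bx)\,|\,|J(\bx,\bs)|\le\alpha\}$. If $\bx_k\to\bx$ and $\alpha_k\to0$, then any $\bs$ that belongs to infinitely many of the corresponding sets lies in $S_I(\bx)$ and satisfies $J(\bx,\bs)=0$. By Lemma \ref{lem:rank} and the compactness of $\Ob$, we conclude that $\vartheta(\alpha)\to0$ as $\alpha\to0$.

The part of the integral where $|J|\le\alpha$ is at most $\vartheta(\alpha)\sup|\bbf|$. Its square is also at most
\[
\vartheta(\alpha)\int_{[-T_0,T_0]^d}|\bbf|^2(\Psi_d(\bx,\bs))\dd\bs .
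\]
The maps $\Psi_d(\cdot,\bs)$ are diffeomorphisms with Jacobians bounded below, so this part has $L^2$ norm at most $C\vartheta(\alpha)^{1/2}\|\bbf\|$. For the other part, we cover $[-T_0,T_0]^d$ by $N_\alpha$ equal cubes. By the inverse function theorem they can be taken so small, independently of $\bx$, that $\Psi_d(\bx,\cdot)$ is injective on each cube that contains a point with $|J|>\alpha$. A change of variables bounds this part by $N_\alpha\alpha^{-1}\|\bbf\|_{L^1}$ at every $\bx$. This proves \eqref{eq:smooth}.

For bounded $\bbf,\tilde\bbf\ge0$ we have $|(\cN\bbf)_i-(\cN\tilde\bbf)_i|\le(\cT\bh)_i$ with $h_j:=|f_j-\tilde f_j|$. Iterating and using \eqref{eq:smooth}, we obtain
\[
\sup|\cN^d\bbf-\cN^d\tilde\bbf|\le\varepsilon\sup|\bbf-\tilde\bbf|+C_\varepsilon\|\bbf-\tilde\bbf\|_{L^1}.
\]
So null sets are irrelevant. Also, $\cN^d\bbf$ is the uniform limit of $\cN^d\bbf^l$ whenever the $\bbf^l\ge0$ are continuous, uniformly bounded and converge to $\bbf$ in $L^1$. By Fatou's lemma $\cN$ preserves lower semicontinuity, because $\tau_i^\pm$ is lower semicontinuous and $\Omega_i^0$ is open. This settles the bounded case. The general case follows by truncation and monotone convergence.
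\end{proof}

We note one consequence. There is $\varepsilon_0>0$ such that for $\bz\in L^2(\Omega)^n$
\begin{align}\label{eq:small}
0\le\bz\le\cT\bz\ \text{ a.e.}\quad\text{and}\quad|\{\bz\ne0\}|<\varepsilon_0\qquad\Longrightarrow\qquad\bz=0\ \text{ a.e.}
\end{align}
Indeed, $\bz\le\cT^d\bz$ and \eqref{eq:smooth} give $\|\bz\|\le2C_{1/2}\|\bz\|_{L^1}\le2C_{1/2}|\{\bz\ne0\}|^{1/2}\|\bz\|$.

\subsection{Constructing a Self-Supporting Set}

Suppose that (b) fails. By Lemma \ref{lem:weight} there is an $M$-sequence $\bv^k$ for some $M$. We derive from it a self-supporting set, which proves (ii). In the operators above we take $K:=Me^{MT_0}$.

\emph{Step 1: a nonzero limit.} Along almost every characteristic of $\ba_i$ we have
\[
\Big|\frac{\textup{d}}{\textup{d}s}v_i^k\Big|\le Mv_i^k+M\sum_{j\ne i}v_j^k+e_k .
\]
Let $\pi_i^\pm(\bx)\in\partial\Omega$ be the end point of $\gamma_i^\pm(\bx)$. The map $(s,\by)\mapsto\Phi_i^{\mp s}(\by)$ on $[0,T_0]\times\partial\Omega$ has Jacobian at most $C|\ba_i\cdot\bn|$. By the area formula,
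\[
\int_\Omega h\circ\pi_i^\pm\dd\bx\le C\int_{\partial\Omega}h\dd\sigma_i\qquad\text{for Borel functions }h\ge0 .
\]
The point $\pi_i^+(\bx)$ never lies in $\cZ_i$, and $\pi_i^-(\bx)$ lies in $\cZ_i$ only for $\bx\in\Omega_i^0$. We apply Gronwall's lemma starting from $\pi_i^+(\bx)$, and for $\bx\notin\Omega_i^0$ also from $\pi_i^-(\bx)$. By \eqref{eq:Mseq} this gives
\begin{align}\label{eq:approx}
\bv^k\le\cN\bv^k+\br^k\ \text{ a.e.},\qquad\br^k\ge0,\quad\|\br^k\|\to0 .
\end{align}
Replacing $\cN$ by $\cT$, iterating $d$ times and using \eqref{eq:smooth}, we find
\[
1=\|\bv^k\|\le\tfrac12+C_{1/2}\|\bv^k\|_{L^1}+o(1).
\]
As $\bv^k\ge0$, a subsequence converges weakly in $L^2$ to some $\bv\ge0$ with $\bv\ne0$. The operators $P_i^\pm$ are weakly continuous, so \eqref{eq:approx} yields $\bv\le\cN\bv$ almost everywhere. We fix a Borel representative of $\bv$.

\emph{Step 2: an open set generated from inside.} By Lemma \ref{lem:smooth}, the set $U:=\{\cN^d\bv\ne0\}$ is open. Since $\bv\le\cN^d\bv$ almost everywhere, $\bv$ vanishes almost everywhere outside $U$, and $U$ is not empty. Choose a nonempty open set $O_0$ with $\overline{O_0}\subset U$ and $|U\setminus O_0|<\varepsilon_0$. Let
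\[
O_l:=\cH(O_{l-1})\ \text{ for }l\ge1,\qquad O_\infty:=\bigcup_{l\ge0}O_l .
\]
We claim that $U\subset O_\infty$. We have $\cH(O_\infty)=O_\infty$. So if $\bx\in\Omega\setminus O_\infty$, then for each $i$ either $\gamma_i^+(\bx)$ avoids $O_\infty$, or $\bx\notin\Omega_i^0$ and $\gamma_i^-(\bx)$ avoids $O_\infty$. Consequently, for every $\bbf\ge0$,
\begin{align}\label{eq:outside}
\cN\bbf\le\cT(\one_{\Omega\setminus O_\infty}\bbf)\quad\text{at every point of }\Omega\setminus O_\infty .
\end{align}
Thus $\bz:=\one_{\Omega\setminus O_\infty}\bv$ satisfies $\bz\le\cT\bz$ almost everywhere, and it vanishes almost everywhere outside $U\setminus O_0$. By \eqref{eq:small}, $\bz=0$ almost everywhere. We may therefore set $\bv=0$ on $\Omega\setminus O_\infty$ without changing $\cN^d\bv$. Applying \eqref{eq:outside} $d$ times shows that $\cN^d\bv=0$ at every point of $\Omega\setminus O_\infty$, which is the claim.

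\emph{Step 3: closing up.} By compactness, $\overline{O_0}\subset O_m$ for some $m\ge1$. Put $V_m:=O_0$. Suppose that $l\geq1$ and that an open set $V_l$ with $\overline{V_l}\subset O_l=\cH(O_{l-1})$ has been chosen. Exhaust $O_{l-1}$ by open sets whose closures lie in $O_{l-1}$. Their hulls are open and increase to $O_l$, so one of these sets, called $V_{l-1}$, satisfies $\overline{V_l}\subset\cH(V_{l-1})$. The process ends with $V_0\subset O_0=V_m$. The nonempty open set $O:=V_1\cup\dots\cup V_m$ therefore contains $V_0$, and
\[
\overline O=\bigcup_{l=1}^m\overline{V_l}\subset\bigcup_{l=1}^m\cH(V_{l-1})\subset\cH(O).
\]
So $O$ is self-supporting, and Theorem \ref{thm:geo} is proved.\qed

\medskip
In the plane the obstruction can be drawn with finitely many curves. A \emph{frame} is a finite nonempty family of compact characteristic arcs in $\Omega$ such that each end point of each arc is an interior point of another arc of the family, which it meets transversally.

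\begin{cor}\label{cor:plane}
Let $d=2$, and assume \eqref{eq:bracket} and full actuation. The linear system is stabilizable for every smooth coupling, or equivalently for every bounded one, if and only if the exit times are bounded and there is no frame.
\end{cor}

\begin{proof}
Let the exit times be bounded. We show that a frame exists if and only if a self-supporting set does.

Take a frame. Each of its arcs $\alpha$ is embedded. Near $\alpha$, the corresponding field thus has a first integral $h_\alpha$ with nonzero gradient that vanishes on $\alpha$. Wherever an arc $\alpha$ ends on an arc $\beta$, the pair $(h_\alpha,h_\beta)$ is a local coordinate system, and we place there the box $\{|h_\alpha|<2\varepsilon,\ |h_\beta|<\varepsilon\}$. A point in the closure of this box lies on a characteristic $h_\beta=c$ with $|c|\le\varepsilon$. For small $\varepsilon$ this characteristic runs into the two boxes at the ends of $\beta$, one in each direction. So the union of the boxes is self-supporting. This direction does not use the bracket condition.

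Conversely, let $O$ be self-supporting and take $\bv$ as in \eqref{eq:mode}. Put $2c:=\min_{\overline O}\max_iv_i>0$. The sets $K_i:=\{v_i\ge c\}$ are compact in $\Omega$ and not all empty. Along a half-characteristic of $\ba_i$ starting in $K_i$, the function $v_i$ drops to zero. So there is a point on it where $v_i<c$ and $X_iv_i\ne0$. This point lies in $O$, and hence $v_j\ge2c$ there for some $j\ne i$. By Lemma \ref{lem:rank}, $\ba_j$ is transversal to the half-characteristic at almost all of its points. The half-characteristic therefore crosses a short arc of $\ba_j$ contained in $K_j$, transversally and at an interior point. Nearby half-characteristics cross the same arc. By compactness, finitely many such arcs suffice for all starting points in all $K_i$ and both directions. Prolonging each of these arcs at both ends up to such a crossing gives a frame.
\end{proof}

\section{Application to Particular Velocity Fields}\label{sec:app}

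\subsection{One Dimension and Fields with a Common Convex Function}\label{sec:convex}

Let $d=1$ with nonvanishing speeds. The rightmost point of a self-supporting set requires an uncontrolled component that moves to the left, and the leftmost point requires one that moves to the right. If both exist, every interval compactly contained in $\Omega$ is self-supporting. So \eqref{eq:G} says that, at one of the two ends, all incoming components are controlled. This is the actuation used for backstepping in \cite{HDVK16}.

In any dimension, the classical Carleman computation gives (b) under the following assumption. There is $\varphi\in C^2(\Ob)$ such that for all $i$
\begin{align}\label{eq:convex}
X_i^2\varphi>0\ \text{ wherever }X_i\varphi=0,\qquad X_i\varphi\ge0\ \text{ on }\cZ_i .
\end{align}
Indeed, $X_i^2\varphi+\nu(X_i\varphi)^2\ge c>0$ for all large $\nu$, and then
\[
\nabla\cdot\big(\ba_i\,e^{2\nu\varphi}(X_i\varphi)\,v^2\big)\ge e^{2\nu\varphi}\Big(cv^2-\frac1\nu\big(X_iv+\tfrac12v\,\nabla\cdot\ba_i\big)^2\Big).
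\]
Integration gives \eqref{eq:weight} with $\mu=2\nu\varphi$ and $\nu$ of order $1+M^2$. Under full actuation this covers nonzero constant velocities, with $\varphi=|\bx|^2$. It also covers collinear velocities $\ba_i=\lambda_i(\bx)\ba$ with $\lambda_i\ne0$ and $\ba\cdot\nabla\varphi>0$ on $\Ob$. The linearized Hamilton--Jacobi system of \cite{HT22} has collinear velocities with $\lambda_i=1$.

\subsection{Escaping Characteristics Are Not Enough}

Let $\Omega$ be the disc of radius $3$ about the origin, let $n=2$ and $\ba_1=(1,0)$, and assume full actuation. Let $\alpha:=[-2,2]\times\{0\}$. Choose a smooth embedded arc $\beta\subset\Omega$ that starts at $(-1,0)$, passes below the axis to $(-2,0)$, above it to $(2,0)$, and below it to $(1,0)$, and is transversal to the axis at these four points, see Figure \ref{fig:frame}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.1]
\draw[thick] (-2,0)--(2,0);
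\draw[thick,dashed] (-1,0) arc (0:-180:0.5) arc (180:0:2 and 1.2) arc (0:-180:0.5);
\foreach \x in {-2,-1,1,2} \fill (\x,0) circle (1.6pt);
\node[below] at (0,0) {$\alpha$};
\node[below] at (0,1.2) {$\beta$};
\end{tikzpicture}
\caption{A frame of two arcs. Each arc rests with both ends on the other.}\label{fig:frame}
\end{figure}

By the isotopy extension theorem there is a diffeomorphism $\Theta$ of the plane, equal to the identity outside a compact subset of $\Omega$, that maps a horizontal segment onto $\beta$. Let $\ba_2$ be the image of $\ba_1$ under $\Theta$. Each of the two fields is constant in suitable global coordinates. All characteristics leave the disc within time $6$, and the uncoupled system with $\bu=0$ vanishes after this time. However, $\{\alpha,\beta\}$ is a frame and hence gives a self-supporting set. By Theorem \ref{thm:geo} (i) there is a smooth coupling for which no boundary control stabilizes the system.

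The inclusion $\overline O\subset\cH(O)$ persists under $C^1$-small perturbations of the fields, because $\overline O$ is compact. So do the inequalities $\ba_1\cdot\nabla x_1>0$ and $\ba_2\cdot\nabla(\Theta^{-1})_1>0$, which bound the exit times. Thus every pair of fields in an open set has bounded exit times and admits such a coupling.

\subsection{Fields without the Bracket Condition}\label{sec:annulus}

On the annulus $\Omega=\{1<r<2\}$ with polar coordinates $(r,\theta)$, let
\[
X_i=\partial_\theta+f_i(\theta)\,\partial_r,\qquad i=1,2 .
\]
Here $f_i\ge0$ is smooth, its zero set is a proper closed arc $I_i$ of the circle, and $I_1\cup I_2$ is the whole circle. The exit times are bounded. There is no self-supporting set, because no forward half-characteristic from a point of $\overline O$ with maximal $r$ meets $O$. So \eqref{eq:G} holds, while \eqref{eq:bracket} fails. For $\zeta\in C_c^\infty(1,2)\setminus\{0\}$ and a smooth, nowhere vanishing $\mathbf c(\theta)\in\R^2$ we put
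\begin{align}\label{eq:ann}
\bv:=\zeta(r)\mathbf c(\theta),\qquad\bG:=\frac{\mathbf c'\mathbf c^T}{|\mathbf c|^2},\qquad\text{so that}\quad(X\bv-\bG\bv)_i=f_ic_i\zeta'.
\end{align}

\emph{Overlapping arcs.} If the interiors of $I_1$ and $I_2$ cover the circle, we can take $c_i$ supported in $I_i$. Then $X\bv=\bG\bv$, and by \eqref{eq:pair} the system with the smooth coupling \eqref{eq:B} is not stabilizable. So the bracket condition cannot be omitted in Theorem \ref{thm:geo} (ii).

\emph{Touching arcs.} Let $I_1=[0,\pi]$ and $I_2=[\pi,2\pi]$. We claim that (a)--(c) hold for every choice of the $\cC_i$. Otherwise there is an $M$-sequence. The functions $W_i^k(\theta):=\int_1^2e^{\nu r}(v_i^k)^2\dd r$ then satisfy, after an integration by parts in $r$,
\[
(W_i^k)'\ge\nu f_iW_i^k-2M(W_1^k+W_2^k)-\tilde e_k,
\]
where $\tilde e_k\to0$ in $L^1$ for each fixed $\nu>0$. We let $\nu=\nu_k\to\infty$ so slowly that still $\tilde e_k\to0$. The integral of $W_1^k+W_2^k$ is at least $1/2$, and we normalize it to one. By periodicity, the total variation of $W_i^k$ and the numbers $\nu_k\int f_iW_i^k\dd\theta$ are bounded. A subsequence converges in $L^1$ to functions $W_i\ge0$ of bounded variation, not both zero, with $W_i=0$ outside $I_i$ and $W_i'\ge-2M(W_1+W_2)$ as measures. Then $e^{2M\theta}W_i$ is nondecreasing in the interior of $I_i$, and $W_i$ has no downward jump at the end of $I_i$. Hence $W_1=W_2=0$, a contradiction.

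This case lies beyond the argument of Section \ref{sec:convex}. At a maximum point of any $\varphi$ on the circle $r=3/2$ one of the $f_i$ vanishes together with its derivative, so $X_i\varphi=0$ and $X_i^2\varphi\le0$ there, and \eqref{eq:convex} fails. Moreover, the cost of stabilization can grow faster than any prescribed function of $\|\bB\|_{L^\infty}$. To see this, take in \eqref{eq:ann} cutoffs $c_i$ that equal one on $I_i$, are supported within distance $1/N$ of $I_i$, and satisfy $|c_i'|\le2N$. The coupling \eqref{eq:B} is then smooth and of size $O(N)$. By \eqref{eq:cost}, every solution with $\bw_0=\bv$ that satisfies \eqref{eq:stab} has
\[
\|\bw\|_{L^2}\ge\frac{\|\bw_0\|}{C\,\max_i\max_\theta|f_ic_i|}.
\]
The denominator tends to zero as fast as we like when the $f_i$ are flat enough at the ends of $I_i$.

Finally, let $\cC_1=\cC_2=\emptyset$, $\bF=-(w_2,w_1)^T$ and $\bw_0=(1,1)^T$. All terms of the Duhamel series are nonnegative. Broken characteristics that switch near $\theta=0$ and $\theta=\pi$ stay near a circle for any given time, and their switching times fill an open set. So $\bw(t)\neq0$ for all $t$, although it decays faster than every exponential. Without full actuation, (c) can therefore not be improved to stabilization in finite time in general.

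\section{Summary}

For diagonal hyperbolic systems in any space dimension, with zero data on the uncontrolled inflow boundary, stabilizability for every bounded coupling has been characterized by an inequality with a common weight. It entails global stabilization at any rate for globally Lipschitz sources, and global exact controllability under full actuation. For generic nonvanishing velocities and open uncontrolled parts, it holds exactly when the exit times are bounded and no self-supporting set exists. The second obstruction is absent in one dimension under full actuation, but it occurs robustly in the plane. The feedback obtained here uses the full state at sampling times and is not given in closed form. Explicit feedback laws, reflecting boundary conditions and non-diagonal systems are not treated.

\end{document}
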